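\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{State dependent reweighting brings denoising score matching to the Cram\'er--Rao bound on any window of noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
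This note determines the smallest asymptotic variance that score matching, with or without Gaussian noise, can reach when its loss is weighted by a matrix depending on the state and the noise level. Without noise, the answer is given by a form of isotonic regression, and it can exceed the Cram\'er--Rao bound by an exponentially large factor. With noise levels in any open interval, however short, the Cram\'er--Rao bound can be approached for every scalar parameter, unless all of the model's smoothed Fisher scores have planar, spherical or cylindrical symmetry. For generic models of data in $\R^d$, a single weight does this for any $d-1$ parameters jointly, while for $d$ parameters this can be impossible. If an independent random label is appended to the data, a single weight does it for all parameters of every model that is differentiable in quadratic mean. We show that the weights can be selected from the data, and that scalar or diagonal weights do not suffice.
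\end{abstract}

\section{Introduction}

Score matching \cite{hyv05} and its denoising form \cite{vincent}, which underlies diffusion and Gaussian flow matching models, fit a distribution by regression instead of maximum likelihood. This can be statistically costly: on multimodal data, the asymptotic variance of score matching can be far above the Cram\'er--Rao bound \cite{khr}. The known remedy is to use many noise levels. With the likelihood weighting, and noise levels that in the limit fill $(0,\infty)$, the denoising estimator is asymptotically efficient \cite{chewi}.

The loss has a second degree of freedom. The regression error may be measured in a metric that varies with the state and the noise level. This leaves the population minimizer in place, but it changes the variance of the estimator. Many such weights have been proposed \cite{hyv07,barp,yu,lkw}, and \cite{barp} raises the problem of finding weights that improve efficiency. To our knowledge, it has remained open how small the variance can be made in a general model, and when reweighting closes the gap to maximum likelihood.

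One might expect reweighting to achieve little on a narrow range of noise levels, since small noise does not connect distant modes and large noise blurs fine detail. We show that it almost always achieves everything. By convex duality, the only obstructions are functions that, after smoothing, have the same level sets as a Fisher score and decrease where it increases. Without noise there are many of these, and they give the exact optimum (Theorem~\ref{thm:opt} and Lemma~\ref{lem:polar0}). On an interval of noise levels, the level sets would have to stay aligned as the noise grows, and this typically forces the obstruction to be trivial (Theorems~\ref{thm:window} and~\ref{thm:label}).

\section{Preliminaries}

We observe independent samples $X^1,\dots,X^n$ from $P=P_{\theta_0}$, where $(P_\theta)_{\theta\in\Theta}$ is a family of probability measures on $\R^d$. We assume the following.
\begin{enumerate}
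\item $\Theta\subset\R^k$ is compact, $\theta_0$ is an interior point, and $\theta\mapsto P_\theta$ is injective and weakly continuous.
\item The family is differentiable in quadratic mean at $\theta_0$ \cite{vdv}, with Fisher score $s\in L^2(P;\R^k)$ and nonsingular information $\cI=\E[ss^\top]$.
\end{enumerate}
No Lebesgue density is required. Expectations, norms and distances of functions refer to $P$, and $Du$ denotes the Jacobian of $u$ in $x$.

Let $\gamma_t$ be the density of $N(0,t\,\Id)$, and let $X_t=X+\sqrt t\,Z$ with $Z$ standard Gaussian. Put $p_{\theta,t}=\gamma_t*P_\theta$ and $g_\theta(t,x)=\nabla\log p_{\theta,t}(x)$, and drop $\theta$ from the notation at $\theta_0$. For $u\in L^2(P)$, define
\[
u_t(x)=\E[u(X)\mid X_t=x]=\frac{\gamma_t*(uP)(x)}{p_t(x)} .
\]
The numerator and denominator are real analytic solutions of the heat equation. So $u_t(x)$ is real analytic on $(0,\infty)\times\R^d$, and
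\begin{equation}\label{eq:heat}
\partial_tu_t=\tfrac12\Delta u_t+g\cdot\nabla u_t,
\qquad
\nabla u_t(x)=\E\Big[u(X)\Big(\tfrac{X-x}{t}-g(t,x)\Big)\,\Big|\,X_t=x\Big].
\end{equation}
Gaussian convolution is injective, so if one $u_t$ is constant on a nonempty open set, then $u$ is almost surely constant.

A \emph{window} is a nonempty open interval $T\subset(0,\infty)$. A \emph{weight} is a smooth, compactly supported map $M$ from $T\times\R^d$ to the symmetric positive semidefinite $d\times d$ matrices that is positive definite at some point. We write $\cM$ for the set of weights and $|y|_M^2=y^\top My$. The estimator $\hat\theta_M$ minimizes the sample average of
\begin{equation}\label{eq:loss}
\ell_\theta(z)=\frac12\int_T\!\int\gamma_t(x-z)\,\Big|g_\theta(t,x)-\frac{z-x}{t}\Big|^2_{M(t,x)}\,dx\,dt .
\end{equation}
Its gradient at $\theta_0$ is $-L_Ms$, where $L_M$ acts componentwise by
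\[
L_Mu(z)=\int_T\!\int\gamma_t(x-z)\,\nabla u_t(x)^\top M(t,x)\Big(\frac{z-x}{t}-g(t,x)\Big)\,dx\,dt .
\]

We also treat the \emph{noiseless case}, written $T=\{0\}$. There we further assume that $P_\theta$ has a positive density $p_\theta$ on an open set $\Omega$, smooth in $(\theta,x)$, and that no $b\cdot s$ with $b\neq0$ is constant on a nonempty open set. Weights are defined on $\Omega$, we put $u_0=u$, and integrals over $t$ are dropped. The loss and the operator are
\[
\ell_\theta=\tfrac12|\nabla\log p_\theta|_M^2+\Div(M\nabla\log p_\theta),
\qquad
L_Mu=-p^{-1}\Div(pM\nabla u),
\]
where $u$ is smooth.

In both cases, for $\varphi,u\in L^2(P;\R^r)$,
\begin{equation}\label{eq:form}
\E[\varphi\cdot L_Mu]=\int_T\!\int p_t\,\tr\big(D\varphi_t\,M\,Du_t^\top\big)\,dx\,dt .
\end{equation}
On a window this follows from \eqref{eq:heat} and Fubini's theorem. Without noise it is the definition of the distributional derivative $D\varphi$. In particular $\E[L_Mu]=0$, and $G(M):=\E[s\,(L_Ms)^\top]$ is symmetric and positive definite. By Appendix~\ref{app:lin},
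\begin{equation}\label{eq:lin}
\sqrt n\,(\hat\theta_M-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nG(M)^{-1}L_Ms(X^i)+o_P(1),
\end{equation}
where in the noiseless case we take a consistent sequence of local minimizers. The asymptotic covariance is thus $V(M)=\Cov(G(M)^{-1}L_Ms)$.

Suppose that the target is $A^\top\theta$, for $A\in\R^{k\times r}$ of rank $r$. The influence functions of regular estimators of this target lie in
\[
\Psi(A)=\{\psi\in L^2(P;\R^r):\ \E\psi=0,\ \E[s\psi^\top]=A\}.
\]
This set contains $\psi_M=A^\top G(M)^{-1}L_Ms$ and the efficient influence function $\psi^\star=A^\top\cI^{-1}s$. Every $\psi\in\Psi(A)$ satisfies
\begin{equation}\label{eq:cr}
\Cov(\psi)=A^\top\cI^{-1}A+\Cov(\psi-\psi^\star),
\end{equation}
and the first term is the Cram\'er--Rao bound. Our question is how close $\psi_M$ can come to $\psi^\star$.

\begin{remark}
Matrix weights account for the other usual design choices. Predicting the noise, the endpoint or the velocity of a Gaussian path only rescales $M$. The square in \eqref{eq:loss} may also be replaced by a Bregman divergence with a time and state dependent potential $\Phi_{t,x}$, without moving the population minimizer \cite{gm,billera}. If $\Phi_{t,x}$ is smooth, this loss has the same gradient and expected Hessian at $\theta_0$ as \eqref{eq:loss} with $M=\nabla^2\Phi_{t,x}(g(t,x))$. Finally, our lower bounds pass to any weight without compact support for which $L_{\chi_jM}s\to L_Ms$ in $L^2(P)$ along smooth cutoffs $\chi_j$.
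\end{remark}

\section{Previous work}

The variance of score matching is related to functional inequalities in \cite{khr}. The paper \cite{qin} extends this to weighted and annealed losses and obtains upper bounds. The advantage of denoising on multimodal data is studied in \cite{schwienhorst}, and the closest efficiency result is \cite{chewi}, which uses an unbounded range of noise levels reaching down to zero.

Optimal estimating equations are classical \cite{godambe,chamberlain}, and \cite{nagai} improves on a given weighted score matching estimator by enlarging its estimating equation. Such equations need not come from a loss. The constraint that they do, namely $M\succeq0$, is the difficulty here. For a natural exponential family without noise, $L_Ms=s$ says that $M$ is a Stein kernel, and positive Stein kernels are constructed in \cite{fathi}.

Asking for a metric in which a given function solves an elliptic equation is in the spirit of \cite{calabi} and \cite{izosimov}. Treating such a question by separating convex cones goes back to \cite{sullivan}.

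\section{Result}

\subsection{The optimal variance}

For $u\in L^2(P;\R^r)$, consider the convex cone of reachable estimating functions and its polar,
\[
\cC(u)=\{L_Mu:M\in\cM\},
\qquad
\cN(u)=\{\varphi\in L^2(P;\R^r):\ \E[\varphi\cdot L_Mu]\le0\text{ for all }M\in\cM\}.
\]
By the bipolar theorem, the closure $\overline{\cC(u)}$ is the polar of $\cN(u)$. The inequality defining $\cN(u)$ also holds for smooth, compactly supported $M\succeq0$ that are nowhere definite, as one sees by adding a vanishing multiple of a weight.

For a scalar target $a\cdot\theta$ with $a\ne0$, let $V^\star(a)=\inf_{M\in\cM}a^\top V(M)a$.

\begin{theorem}\label{thm:opt}
On any window, and in the noiseless case,
\[
V^\star(a)=\inf_{b\in\mathcal B(a)}\ \sup_{c\in\R^k}\Big\{2\,a\cdot c-\dist^2\big(c\cdot s,\ \cN(b\cdot s)\big)\Big\}.
\]
Here $\mathcal B(a)$ is the set of $b\ne0$ such that $a\cdot c<0$ whenever $c\neq0$ and $c\cdot s\in\cN(b\cdot s)$. In particular, when $k=1$,
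\begin{equation}\label{eq:one}
\inf_{M\in\cM}V(M)=\frac1{\dist^2(s,\cN(s))}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Lambda\psi=\E[s\psi]$, so that $\Lambda L_M(b\cdot s)=G(M)b$. The influence function $\psi_M$ equals $L_M(b\cdot s)$ for the unique $b$ with $G(M)b=a$. Hence
\begin{equation}\label{eq:primal}
V^\star(a)=\inf_{b\neq0}\ \inf\{\|\psi\|^2:\ \psi\in\cC(b\cdot s),\ \Lambda\psi=a\}.
\end{equation}
Fix $b\ne0$ and write $u=b\cdot s$.

We first show that $\Lambda\cC(u)$ is open. Given $M\in\cM$, choose an open ball $O$ on whose closure $M$ is definite and $\nabla u_t\ne0$. If $H$ is a smooth symmetric matrix field with compact support in $O$, then $M+\varepsilon H\in\cM$ for small $|\varepsilon|$. Moreover, $H\nabla u_t$ ranges over all smooth vector fields with compact support in $O$. So if $c$ is orthogonal to every $\Lambda L_Hu$, then $\nabla(c\cdot s)_t=0$ on $O$ by \eqref{eq:form}, and $c=0$. The map $H\mapsto\Lambda L_Hu$ is therefore onto $\R^k$, which gives openness.

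The polar of $\Lambda\cC(u)$ is $\{c:c\cdot s\in\cN(u)\}$. An open convex cone consists of the vectors having a negative inner product with every nonzero element of its polar. Thus the inner problem in \eqref{eq:primal} is feasible exactly when $b\in\mathcal B(a)$. In that case, Lemma~\ref{lem:convex} shows that its value is $h(a)$, where
\[
h(a')=\inf\{\|\psi\|^2:\ \psi\in\overline{\cC(u)},\ \Lambda\psi=a'\}.
\]
The function $h$ is convex and finite near $a$, so $h(a)=\sup_c\{2a\cdot c-h^*(2c)\}$. By Moreau's decomposition along a closed cone and its polar,
\[
h^*(2c)=\sup_{\psi\in\overline{\cC(u)}}\big\{2\E[(c\cdot s)\psi]-\|\psi\|^2\big\}
=\|c\cdot s\|^2-\dist^2(c\cdot s,\cC(u))=\dist^2(c\cdot s,\cN(u)).
\]
This proves the formula.

If $k=a=1$, then $-s\in\cN(s)$ and $s\notin\cN(s)$, so $\mathcal B(1)=(0,\infty)$. Maximizing over $c>0$ gives \eqref{eq:one}.
\end{proof}

It remains to identify the cone $\cN(u)$.

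\subsection{Score matching without noise}

\begin{lemma}\label{lem:polar0}
Let $T=\{0\}$, and let $u$ be smooth and scalar. Then $\varphi\in L^2(P)$ lies in $\cN(u)$ if and only if, near each point where $\nabla u\ne0$, it agrees almost everywhere with a nonincreasing function of $u$.
\end{lemma}

\begin{proof}
Let $\varphi\in\cN(u)$. Around a point where $\nabla u\neq0$, take a coordinate box $(v,w)$ with $v=u$. Let $Y$ be a smooth vector field with compact support in the box and $Y\cdot\nabla u\ge0$. Choose a cutoff $\chi\ge0$, supported in the box, that equals $1$ near the support of $Y$. Put
\[
Y_\varepsilon=Y+\varepsilon\chi\nabla u,\qquad M=\frac{Y_\varepsilon Y_\varepsilon^\top}{p\;Y_\varepsilon\cdot\nabla u}.
\]
The denominator is positive near the support of $Y$. Away from that support, $M=\varepsilon\chi\nabla u\nabla u^\top/(p|\nabla u|^2)$. So $M$ is smooth and positive semidefinite, with $pM\nabla u=Y_\varepsilon$. Letting $\varepsilon\to0$ in \eqref{eq:form} gives $\langle\nabla\varphi,Y\rangle\le0$.

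Take for $Y$ arbitrary multiples of $\partial_{w_i}$ and nonnegative multiples of $\partial_v$. This gives $\partial_w\varphi=0$ and $\partial_v\varphi\le0$ as distributions, which is the stated property.

Conversely, suppose $\varphi$ has the stated property. Consider first $M$ supported in $\{\nabla u\ne0\}$. By a partition of unity we may assume that $\varphi=F(u)$ near its support, and by mollification that $F$ is smooth. Then $\E[\varphi L_Mu]=\int pF'(u)|\nabla u|_M^2\le0$.

For general $M$, let $M_\delta=\chi(|\nabla u|^2/\delta^2)M$, where now $\chi$ is smooth and nondecreasing, equals $0$ on $[0,1]$, and equals $1$ on $[2,\infty)$. Then
\[
L_{M_\delta}u=\chi\big(|\nabla u|^2/\delta^2\big)L_Mu-2\delta^{-2}\chi'\big(|\nabla u|^2/\delta^2\big)\,\nabla u^\top\nabla^2u\,M\nabla u .
\]
This is bounded uniformly in $\delta$, and it converges pointwise to $\mathbf 1_{\{\nabla u\ne0\}}L_Mu$. The limit equals $L_Mu$ almost everywhere, because $\nabla^2u=0$ almost everywhere on $\{\nabla u=0\}$. Dominated convergence finishes the proof.
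\end{proof}

So for $k=1$, the most information that a weight can retain is the residual of a monotone regression of $s$. The regression function may differ between components of a level set, which is why the residual can be smaller than $\|s\|$.

\begin{corollary}\label{cor:connected}
Let $T=\{0\}$ and let $\Omega$ be connected. If $\psi^\star=a^\top\cI^{-1}s$ has no critical points and has connected level sets, then $V^\star(a)=a^\top\cI^{-1}a$.
\end{corollary}

\begin{proof}
Take $b=\cI^{-1}a$, so that $b\cdot s=\psi^\star$, and let $\varphi\in\cN(\psi^\star)$. The right-continuous versions of the local functions in Lemma~\ref{lem:polar0} agree along each level set. Hence $\varphi=F(\psi^\star)$ for a single nonincreasing $F$. It follows that $\E[\psi^\star\varphi]\le0$, strictly unless $\varphi$ is constant.

Since $\E[\psi^\star(c\cdot s)]=a\cdot c$, this shows that $b\in\mathcal B(a)$. It also gives
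\[
\|c\cdot s-\varphi\|^2\ge2\E[\psi^\star(c\cdot s-\varphi)]-\|\psi^\star\|^2\ge2a\cdot c-\|\psi^\star\|^2 .
\]
Theorem~\ref{thm:opt} yields $V^\star(a)\le\|\psi^\star\|^2$, and \eqref{eq:cr} gives the reverse inequality.
\end{proof}

\begin{example}\label{ex:bimodal}
Let $d\ge2$, and let $P$ be the equal mixture of two standard Gaussians centred at $(\pm\mu,0,\dots,0)$, with $\mu\ge1$. Let $P_\theta\propto e^{\theta s}P$ and $\theta_0=0$. If $s(x)=\tanh x_1$, then Corollary~\ref{cor:connected} gives $\inf_MV(M)=\cI^{-1}$ for every $\mu$. Separation of the modes is therefore not in itself an obstruction.

Now take
\[
s(x)=f(x_1)\,(1+e^{-2\mu}\sin x_2),\qquad f(y)=\tanh y-2ye^{-y^2},
\]
and let $\varphi=\operatorname{sign}(x_1)$. Since $f'(0)=-1$, we have $\varphi=-\operatorname{sign}(s)$ near $\{x_1=0\}$. Elsewhere $\varphi$ is locally constant, so $\varphi\in\cN(s)$. From $|f(y)-\operatorname{sign}y|\le Ce^{-2|y|}$ and $\E e^{-4|x_1|}\le e^{8-4\mu}$ we obtain $\|s-\varphi\|=O(e^{-2\mu})$. By \eqref{eq:one}, there is an absolute constant $c>0$ with
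\[
V(M)\ge c\,e^{4\mu}\quad\text{for every weight }M,
\]
whereas the Cram\'er--Rao bound tends to $1$ as $\mu\to\infty$.
\end{example}

\subsection{Denoising on a window of noise levels}

From now on $T$ is a window.

\begin{lemma}\label{lem:polar}
Let $u,\varphi\in L^2(P;\R^r)$. Then $\varphi\in\cN(u)$ if and only if
\begin{equation}\label{eq:point}
\langle D\varphi_t(x)\xi,\ Du_t(x)\xi\rangle\le0\qquad\text{for all }t\in T\text{ and }x,\xi\in\R^d .
\end{equation}
In that case $\ker Du_t(x)\subset\ker D\varphi_t(x)$ at each point of $T\times\R^d$ where $Du_t(x)$ has rank $r$.
\end{lemma}

\begin{proof}
For necessity, take $M=\chi\,\xi\xi^\top$ in \eqref{eq:form}, with $\chi\ge0$ concentrating at $(t,x)$. For sufficiency, write $M(t,x)$ as a sum of matrices $\xi\xi^\top$.

If $Du_t\,\zeta=0$, apply \eqref{eq:point} to $\xi+\lambda\zeta$ for all $\lambda\in\R$. This gives $\langle D\varphi_t\,\zeta,Du_t\,\xi\rangle=0$ for all $\xi$. When $Du_t$ is onto, it follows that $D\varphi_t\,\zeta=0$.
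\end{proof}

The cone $\cN(u)$ always contains the functions $c+Cu$, where $c\in\R^r$ and $C+C^\top\preceq0$. We call $u$ \emph{rigid} if it contains nothing else.

\begin{lemma}\label{lem:dense}
Let $A,B\in\R^{k\times r}$ satisfy $B^\top A=\Id$, and suppose that $u=B^\top s$ is rigid. Then $\{\psi_M:M\in\cM\}$ is dense in $\Psi(A)$.
\end{lemma}

\begin{proof}
We have $\E[\psi\cdot(c+Cu)]=c\cdot\E\psi+\tr(C\,\E[u\psi^\top])$. By the bipolar theorem,
\[
\overline{\cC(u)}=\{\psi:\ \E\psi=0,\ \E[u\psi^\top]\text{ is symmetric and positive semidefinite}\}.
\]
Let $\Lambda\psi=\E[s\psi^\top]$, so that $\E[u\psi^\top]=B^\top\Lambda\psi$. Since $B^\top A=\Id$, we get $\Psi(A)\subset\overline{\cC(u)}$.

By considering $\psi=A'^\top\cI^{-1}s$, we see that $\Lambda\overline{\cC(u)}$ consists of all $A'$ for which $B^\top A'$ is symmetric and positive semidefinite. The matrix $A$ lies in the relative interior of this set. So by Lemma~\ref{lem:convex}, every $\psi\in\Psi(A)$ is a limit of functions $L_Mu$ that satisfy $\Lambda L_Mu=A$ exactly. This equation reads $G(M)B=A$, and it implies
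\[
\psi_M=A^\top G(M)^{-1}L_Ms=B^\top L_Ms=L_Mu. \qedhere
\]
\end{proof}

We next give a condition for rigidity that can be checked at one point. Let $r<d$ and $m=r(r+1)/2$. Choose $r+1$ of the coordinates, and define
\[
Yh=\det\frac{\partial(u_t^1,\dots,u_t^r,h)}{\partial(x_{i_1},\dots,x_{i_{r+1}})},
\qquad
\Gamma_{ij}=\nabla u_t^i\cdot\nabla u_t^j,
\qquad
W=\det\big(Y^l\,\Gamma_{ij}\big)_{1\le l\le m,\ i\le j}.
\]
Thus $Y$ is a vector field tangent to the level sets of $u_t$. We call $u$ \emph{curved} if $W(t,x)\ne0$ for some choice of coordinates, some $x$ and some $t>0$. The time $t$ need not lie in $T$.

\begin{remark}\label{rem:curved}
The following facts are proved in Appendix~\ref{app:curved}.
\begin{enumerate}
\item[(a)] For $d\geq 2$, a scalar $u$ fails to be curved exactly when each $u_t$ is a function of one linear form or of the distance to one affine subspace.
\item[(b)] If $P$ has a density, then for every $r<d$ the curved functions are open and dense in $L^2(P;\R^r)$.
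\item[(c)] Suppose that $P$ has a smooth positive density near $x$ and that $u$ is smooth near $x$. If $W$, computed from $u$ in place of $u_t$, is nonzero at $x$, then $u$ is curved. For scalar $u$, this asks that $\nabla^2u\,\nabla u$ and $\nabla u$ be linearly independent at $x$.
\end{enumerate}
\end{remark}

\begin{lemma}\label{lem:rigid}
A curved function is rigid on every window.
\end{lemma}

\begin{proof}
Let $\varphi\in\cN(u)$, and let $\eta$ be one of its components. By Lemma~\ref{lem:polar}, the spatial differentials satisfy
\[
d\eta_t\wedge du_t^1\wedge\dots\wedge du_t^r=0
\]
on $T\times\R^d$. (Where $Du_t$ has rank below $r$, this is automatic.) By analyticity, the identity holds on all of $(0,\infty)\times\R^d$.

Work near a point where $W\ne0$. There $Y\neq0$, so $Du_t$ has rank $r$, and $(t,u_t)$ can be completed to a coordinate system. The identity says that $\eta_t$ does not depend on the remaining coordinates. So $\eta_t=F(t,u_t)$ for a smooth function $F(t,v)$.

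Both $\eta_t$ and the $u_t^i$ solve the first equation in \eqref{eq:heat}. When we apply the chain rule, the terms containing $\partial_iF$ cancel, and what remains is
\[
\partial_tF(t,u_t)=\frac12\sum_{i,j}\Gamma_{ij}\,\partial_{ij}F(t,u_t).
\]
The field $Y$ annihilates every function of $(t,u_t)$. Applying it repeatedly gives
\[
\sum_{i,j}(Y^l\Gamma_{ij})\,\partial_{ij}F(t,u_t)=0,\qquad l=1,\dots,m .
\]
Since $W\ne0$, all the $\partial_{ij}F$ vanish, and then so does $\partial_tF$.

Doing this for each component, we find $c$ and $C$ with $\varphi_t=c+Cu_t$ on an open set. Hence $\varphi=c+Cu$ almost surely. Finally, a nonzero analytic minor of $Du_t$ cannot vanish on all of $T\times\R^d$. So $Du_t$ is onto at some point of this set, and there \eqref{eq:point} gives $C+C^\top\preceq0$.
\end{proof}

\begin{theorem}\label{thm:window}
Let $T$ be any window and let $r<d$. Suppose that $B_0^\top s$ is curved for at least one $B_0\in\R^{k\times r}$. Then for every $A\in\R^{k\times r}$ of rank $r$, the set $\{\psi_M:M\in\cM\}$ is dense in $\Psi(A)$. In particular, there are weights $M_j$ with
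\[
A^\top V(M_j)A\longrightarrow A^\top\cI^{-1}A .
\]
\end{theorem}

\begin{proof}
Fix coordinates and a point $(t,x)$ at which $W\ne0$ for $B_0^\top s$. The value $W(t,x)$ for $B^\top s$ is a nonzero polynomial in $B$, and so is $\det(A^\top B)$. Choose a $B$ at which neither vanishes.

Replacing $u$ by $Ru$, with $R$ invertible, multiplies $Y$ by $\det R$ and replaces $\Gamma$ by $R\Gamma R^\top$. It therefore multiplies $W$ by a nonzero constant. So we may replace $B$ by $B(A^\top B)^{-1}$ and assume that $B^\top A=\Id$. Lemmas~\ref{lem:rigid} and~\ref{lem:dense} now give density. The last claim follows by approximating $\psi^\star$.
\end{proof}

For $r=1$, one asymmetric direction of the model thus suffices for all scalar targets, whatever the number of parameters. If $k<d$ and $s$ is curved, a single weight serves the whole parameter vector.

\begin{example}
Consider the second model of Example~\ref{ex:bimodal}, where every noiseless weight has exponentially large variance. At the origin, $\partial_1s=-1$, $\partial_2s=0$ and $\partial_2|\nabla s|^2=2e^{-2\mu}$. So $s$ is curved by Remark~\ref{rem:curved}(c), and $\inf_MV(M)=\cI^{-1}$ on every window. This includes $(0,\varepsilon)$ for arbitrarily small $\varepsilon$.
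\end{example}

\subsection{Appending a random label}

Both the symmetry exception and the restriction $r<d$ can be removed by randomizing the data. Let $e_0=0$, let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and fix shifts $v_0,\dots,v_k\in\R^d$. For each observation, draw an independent label $\omega$ uniformly from $\{0,\dots,k\}$, and put
\[
X'=(X+v_\omega,\ e_\omega)\in\R^{d+k}.
\]
One can recover $(X,\omega)$ from $X'$. So the model for $X'$ satisfies our assumptions, with Fisher score $s'(X')=s(X)$ and the same information $\cI$.

\begin{theorem}\label{thm:label}
Consider any model satisfying Assumptions 1 and 2, and any window. For Lebesgue-almost every $(v_0,\dots,v_k)$, there are weights $M_j$ for the model of $X'$ such that $V(M_j)\to\cI^{-1}$.
\end{theorem}

\begin{proof}
Fix $t\in T$. No nonzero linear combination of the components of $s_t$ is constant, so the range of $s_t$ affinely spans $\R^k$. By analyticity, the points $s_t(-v_0),\dots,s_t(-v_k)$ are affinely independent for almost every choice of shifts. Fix such a choice.

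Let $\varphi\in\cN(s')$, and let $\varphi^{(j)}$ be the function of $X$ obtained by setting $\omega=j$. At a noisy state $(x,y)\in\R^d\times\R^k$, the posterior of the label is $\pi_j(x,y)\propto p_t(x-v_j)\gamma_t(y-e_j)$, and
\[
s'_t(x,y)=\sum_{j=0}^k\pi_j(x,y)\,s_t(x-v_j),
\qquad
\varphi_t(x,y)=\sum_{j=0}^k\pi_j(x,y)\,\varphi^{(j)}_t(x-v_j).
\]
The map $y\mapsto\pi(0,y)$ is a diffeomorphism onto the open simplex. Hence $y\mapsto s'_t(0,y)$ is a local diffeomorphism, and $Ds'_t$ has rank $k$ near $(0,0)$. By Lemma~\ref{lem:polar}, $\varphi_t=F(s'_t)$ near $(0,0)$ for some function $F$.

On the slice $x=0$, the function $\varphi_t$ is affine in $\pi$, and $\pi$ is an affine function of $s'_t$. So $F$ is affine near $s'_t(0,0)$. As in the proof of Lemma~\ref{lem:rigid}, we conclude that $\varphi=c+Cs'$ with $C+C^\top\preceq0$. Thus $s'$ is rigid, and Lemma~\ref{lem:dense} applies with $A=B=\Id$.
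\end{proof}

\subsection{Selecting the weight from the data}

The weights above depend on $\theta_0$, but a pilot estimate is enough to select them. Fix a sequence $M_1,M_2,\dots$ in $\cM$ such that every weight is a uniform limit of members supported in a common compact set. Such a sequence exists by separability, and it does not depend on the model. Write $V_\theta(M)$ for the asymptotic covariance when the true parameter is $\theta$.

Given $N$, compute $\tilde\theta=\hat\theta_{M_1}$ from the first $\lfloor\sqrt n\rfloor$ observations. Let $\hat\jmath$ minimize $\tr A^\top V_{\tilde\theta}(M_j)A$ over $j\le N$. Let $\hat\theta^{N}$ be the estimator with weight $M_{\hat\jmath}$, computed from the remaining observations.

\begin{corollary}
Suppose that the model is differentiable in quadratic mean near $\theta_0$, with scores $s_\theta$ such that $\theta\mapsto s_\theta P_\theta$ is continuous in total variation. In the setting of Theorem~\ref{thm:window}, or of Theorem~\ref{thm:label} with $A=\Id$,
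\[
\lim_{N\to\infty}\limsup_{n\to\infty}\ \E\bigg[1\wedge\Big|\sqrt n\,A^\top(\hat\theta^{N}-\theta_0)-\frac1{\sqrt n}\sum_{i=1}^n\psi^\star(X^i)\Big|^2\bigg]=0 .
\]
\end{corollary}

\begin{proof}
Let $\Delta(M)=\|\psi_M-\psi^\star\|^2$, which equals $\tr A^\top(V(M)-\cI^{-1})A$ by \eqref{eq:cr}. It is continuous under uniform convergence of weights with a common compact support. Hence $\inf_j\Delta(M_j)=0$.

The functions $p_{\theta,t}$, $g_\theta$ and $D(s_\theta)_t$ are continuous in $\theta$, uniformly on compact sets. So $V_\theta(M_j)$ is continuous at $\theta_0$. With probability tending to one, $\hat\jmath$ therefore minimizes $\Delta(M_j)$ over $j\le N$.

The index $\hat\jmath$ is independent of the remaining observations. Conditioning on it and applying \eqref{eq:lin} to each of the $N$ weights bounds the inner limit by $\min_{j\le N}\Delta(M_j)$.
\end{proof}

\begin{remark}
These results concern asymptotic variance, with the integral over the noise in \eqref{eq:loss} taken exactly. We do not claim that the infimum over weights is attained. Nearly optimal weights may be badly conditioned, and we do not bound the sample size or the computation that they require.
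\end{remark}

\subsection{What weights cannot do}

The last two examples use one model. Fix $K>0$ and a window with $t_0=\inf T>0$. Let
\[
P=N(0,\Id),\qquad s_j(x)=x_j+K\sin(\beta x_j)\quad(j=1,\dots,d),\qquad P_\theta\propto e^{\theta\cdot s}P,\qquad\theta_0=0 .
\]
Put $\varepsilon_t=\exp(-\beta^2t/(2+2t))$, and choose $\beta\ge1$ so large that $K\beta\varepsilon_{t_0}\le1$. Then $\cI\succeq\frac14K^2\,\Id$, and
\[
(s_j)_t(x)=\frac{x_j}{1+t}+K\varepsilon_t\sin\frac{\beta x_j}{1+t}.
\]
Let $\varphi(x)=s(x)-2x$. For $t\in T$, the matrices $Ds_t$ and $D\varphi_t$ are diagonal, with nonnegative and nonpositive entries respectively.

\begin{example}[$d$ parameters jointly]
By Lemma~\ref{lem:polar}, $\varphi\in\cN(s)$. For any weight, write $G=G(M)$ and $\psi=G^{-1}L_Ms$. Applying the Cauchy--Schwarz inequality in an eigenbasis of $G$ gives
\[
0\ge\E[\varphi\cdot G\psi]=\tr G-2\,\E[X\cdot G\psi]\ge\Big(1-2\sqrt{\lambda_{\max}(V(M))}\Big)\tr G .
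\]
So $\lambda_{\max}(V(M))\ge1/4$ for every weight, while $\cI^{-1}\preceq4K^{-2}\,\Id$. Without a label, joint estimation of $d$ parameters can therefore be arbitrarily inefficient. This includes a single parameter when $d=1$.
\end{example}

\begin{example}[Diagonal weights]
Let $d\ge2$, and consider the one-parameter submodel with Fisher score $\sigma=\sum_js_j$. With $f(y)=y+K\sin\beta y$, we have
\[
\det\frac{\partial(\sigma,|\nabla\sigma|^2)}{\partial(x_1,x_2)}=2f'(x_1)f'(x_2)\big(f''(x_2)-f''(x_1)\big)\not\equiv0 .
\]
So $\sigma$ is curved, and Theorem~\ref{thm:window} gives $\inf_MV(M)\le4/(dK^2)$.

If $M$ is diagonal, however, \eqref{eq:form} shows that the influence function $\psi$ satisfies
\[
0\ge\E\Big[\psi\sum_j\varphi_j\Big]=1-2\,\E\Big[\psi\sum_jx_j\Big],
\]
and hence $V(M)\ge1/(4d)$. Thus every diagonal weight on $T$, and in particular every scalar weight $w(t,x)$, loses a factor of at least $K^2/16$.
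\end{example}

\appendix

\section{Density under finitely many constraints}

The following fact is standard. We include a proof for completeness.

\begin{lemma}\label{lem:convex}
Let $\cC$ be a convex subset of a Hilbert space, and let $\Lambda$ be a continuous linear map into a finite dimensional space. If $a$ is in the relative interior of $\Lambda\overline{\cC}$, then $\cC\cap\Lambda^{-1}(a)$ is dense in $\overline{\cC}\cap\Lambda^{-1}(a)$.
\end{lemma}

\begin{proof}
The convex sets $\Lambda\cC$ and $\Lambda\overline{\cC}$ have the same closure, hence the same affine hull and relative interior. So there is a polytope $\mathcal Z\subset\cC$ whose image contains the closed ball of some radius $\rho>0$ about $a$ in that affine hull.

Let $\psi_j\in\cC$ converge to $\psi$, where $\Lambda\psi=a$, and put $\delta_j=|\Lambda\psi_j-a|$. If $\delta_j=0$, keep $\psi_j$. Otherwise choose $\zeta_j\in\mathcal Z$ with $\Lambda\zeta_j=a-\rho(\Lambda\psi_j-a)/\delta_j$. The point $(\rho\psi_j+\delta_j\zeta_j)/(\rho+\delta_j)$ lies in $\cC$ and is mapped to $a$. These points converge to $\psi$, because $\mathcal Z$ is bounded and $\delta_j\to0$.
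\end{proof}

\section{Properties of curved functions}\label{app:curved}

We use the theorem of Levi-Civita and Segre \cite[Chapter 3]{cecil}: a connected hypersurface of $\R^d$ with constant principal curvatures is an open piece of a hyperplane, a sphere or a spherical cylinder.

\begin{proof}[Proof of Remark~\ref{rem:curved}(a)]
A scalar $u$ fails to be curved exactly when each $f=u_t$ satisfies $d|\nabla f|^2\wedge df=0$ on $\R^d$. Functions of a linear form, or of the distance to an affine subspace, satisfy this identity.

Conversely, let $f$ be a nonconstant analytic function satisfying it. Let $\Sigma$ be a small connected piece of a level set around a point where $\nabla f\ne0$, and let $\nu=\nabla f/|\nabla f|$. Near $\Sigma$, the length $|\nabla f|$ is a function of $f$, and the integral curves of $\nu$ are straight lines. So there is a function $h$, independent of $y\in\Sigma$, such that
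\[
f(y+\rho\,\nu(y))=h(\rho),\qquad\nabla f(y+\rho\,\nu(y))=h'(\rho)\,\nu(y)
\]
for small $\rho$. By analyticity in $\rho$, the function $h$ extends to $\R$ and both identities hold for all $\rho\in\R$.

Differentiate the second identity along a principal direction $\xi$ of $\Sigma$, with $D\nu\,\xi=\lambda\xi$. This gives
\[
(1+\rho\lambda)\,\nabla^2f\,\xi=h'(\rho)\,\lambda\,\xi .
\]
So either $\lambda=0$ or $h'(-1/\lambda)=0$. The analytic function $h'$ has countably many zeros. The ordered principal curvatures are thus continuous functions on $\Sigma$ with countable range, and hence are constant.

By the theorem of Levi-Civita and Segre, near $\Sigma$ the function $f$ depends only on a linear form, or only on the distance to an affine subspace of codimension at least two. The infinitesimal translations and rotations preserving that quantity annihilate $f$ on an open set, and so everywhere by analyticity. They generate a group that is transitive on each level set of the quantity, which proves the claim.
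\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:curved}(b)]
For fixed $(t,x)$, the value $W(t,x)$ is a polynomial in the derivatives of $u_t$ at $x$ of order at most $m+1$. These are continuous linear functionals of $u$. This gives openness. For density it suffices to find one $u$ with $W(1,0)\ne0$, since a nonzero polynomial does not vanish on an open set.

Any finite Taylor polynomial of $u_1$ at $0$ can be prescribed. Otherwise, some nontrivial combination of derivatives of $\gamma_1*(uP)$ would vanish at $0$ for every scalar $u$. Such a combination equals $\E[u(X)H(X)\gamma_1(X)]$ for a nonzero polynomial $H$. This would force $H=0$ almost surely, which is impossible when $P$ has a density.

It remains to give one smooth germ $f$ with $W(0)\ne0$. Enumerate the pairs $i\le j$ by $n_{ij}=n_{ji}\in\{1,\dots,m\}$. For small $y$, let $R(y)$ be the positive square root of $\Id+(y^{n_{ij}})_{ij}$, and put
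\[
f(x)=R(x_{r+1})\,(x_1,\dots,x_r)^\top .
\]
Use the first $r+1$ coordinates. On the $x_{r+1}$-axis we have $Y=(\det R)\,\partial_{r+1}$ and $\Gamma_{ij}=\delta_{ij}+x_{r+1}^{n_{ij}}$. At the origin, the matrix defining $W$ is therefore triangular, with diagonal entries $1!,\dots,m!$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:curved}(c)]
As $t\to0$, both $p_t$ and $\gamma_t*(uP)$ converge at $x$, with all their derivatives, to the local densities of $P$ and $uP$. So $W(t,x)$ converges to the value computed from $u$.
\end{proof}

\section{Asymptotic linearity}\label{app:lin}

We prove \eqref{eq:lin}. Let $T$ be a window, let $Q$ be the support of $M$, and put $\delta_\theta=g_\theta-g$. By weak continuity, $\delta_\theta(t,x)$ is continuous and bounded on $\Theta\times Q$. Differentiability in quadratic mean gives $P_{\theta_0+h}=(1+h\cdot s)P+o(|h|)$ in total variation. Hence $\delta_{\theta_0+h}=Ds_t^\top h+o(|h|)$ uniformly on $Q$.

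Expanding the square in \eqref{eq:loss} gives
\[
R_n(\theta):=\frac1n\sum_{i=1}^n(\ell_\theta-\ell_{\theta_0})(X^i)=\iint_Q\Big(\tfrac12\,\hat p\,|\delta_\theta|_M^2-\delta_\theta^\top M\hat\rho\Big)\,dx\,dt,
\]
where
\[
\hat p=\frac1n\sum_{i=1}^n\gamma_t(x-X^i),\qquad
\hat\rho=\frac1n\sum_{i=1}^n\gamma_t(x-X^i)\Big(\frac{X^i-x}{t}-g(t,x)\Big).
\]
Both $\hat p-p_t$ and $\hat\rho$ are averages of independent, bounded, centred functions. So they are $O_P(n^{-1/2})$ in $L^1(Q)$.

It follows that $R_n$ converges uniformly in probability to the continuous function $\frac12\iint p_t|\delta_\theta|_M^2$. If this limit vanishes at $\theta$, then $g_\theta=g$ on an open set. By analyticity $P_\theta=P$, and so $\theta=\theta_0$. Thus $\hat\theta_M$ is consistent.

Let $\bar\psi=n^{-1}\sum_iL_Ms(X^i)$ and $G=G(M)$. For any random $h=o_P(1)$, the formulas above give
\[
R_n(\theta_0+h)=\tfrac12h^\top Gh-h\cdot\bar\psi+o_P\big(|h|^2+|h|\,n^{-1/2}\big).
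\]
Put $\hat h=\hat\theta_M-\theta_0$. From $R_n(\hat\theta_M)\le0$ we get $\hat h=O_P(n^{-1/2})$. Comparing with the value at $h=G^{-1}\bar\psi$ then gives $|\hat h-G^{-1}\bar\psi|_G^2=o_P(n^{-1})$, which is \eqref{eq:lin}.

In the noiseless case, $\ell_\theta(x)$ is smooth and has compact support in $x$. Its gradient at $\theta_0$ is $-L_Ms$ and its expected Hessian is $G$. So \eqref{eq:lin} follows by Taylor expansion of the first order condition.

\end{document}
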